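# Multi-wave experiments for long-term treatment effects: Minimax rates and inference without nuisance estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** A short experiment can be combined with observational records to estimate a long-term treatment effect. Existing design theory assumes that nuisance functions are estimated quickly, and adaptivity then changes only a constant in the variance. This paper shows that without that assumption, adaptivity determines the rate of convergence. The surrogate index is linear in $K$ known functions of the surrogates, while its coefficients and all surrogate distributions depend arbitrarily on covariates. The experimenter can recruit at chosen covariate values and can reproduce the regime that generated the records. With $n$ records, $m\ge K$ participants, $R$ waves, and bounded $q$-th moments of the surrogate density ratios, the minimax mean squared error has order
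$$\frac1n+\Big(\frac Km\Big)^{\min\{1,\gamma\}},\qquad \gamma=\frac{2(1-1/q)}{1+1/R},$$
with an additional, unavoidable logarithmic factor when $\gamma=1$. For comparable sample sizes, root-$n$ estimation is therefore possible if and only if $R>q/(q-2)$. Two waves are necessary and sufficient under bounded ratios, and no fixed number suffices under second moments. Above the threshold, our design yields an exactly unbiased estimator and finite-sample confidence sequences without fitting a regression or a density ratio across covariates.

## 1 Introduction

An experiment that is run in waves can learn from its own results, but each wave takes time. Consider a firm that wants to know how a new offer affects customer retention after one year. Its records link first-week behavior to retention, so a one-week experiment can be informative. The firm could recruit everyone at once, or it could wait a week between groups and use each group's results to choose the next. This paper determines what each additional week is worth.

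Kawato (2026) studies this design problem in the surrogate index model of Athey et al. (2026). He derives the covariate sampling and treatment assignment rules that minimize the semiparametric efficiency bound, and he constructs a sequential procedure that attains this bound and permits continuous monitoring. In that theory the best fixed design is the benchmark, and adaptivity serves only to learn it.

Those guarantees require products of nuisance estimation errors to be $o_p(n^{-1/2})$. An ordinary randomized experiment needs no such condition, because its weights are known. Here the weights are ratios of conditional surrogate densities, which randomization does not reveal. With rich covariates, neither these ratios nor the surrogate index need be estimable. We ask whether the design of the experiment can replace the rate conditions, and how much adaptivity this requires.

Our first contribution is the minimax rate for every number of waves (Theorem 3.1). The lower bound covers all designs and estimators, including designs that use the entire observational sample. When the density ratios have only second moments, which suffices for a finite efficiency bound, the best root mean squared errors with one, two and three waves have order $n^{-1/4}$, $n^{-1/3}$ and $n^{-3/8}$. With $q>2$ moments, the least number of waves that gives $n^{-1/2}$ is exactly $\lfloor q/(q-2)\rfloor+1$.

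Our second contribution is a design that attains these rates. It runs a small experiment at the covariate value of an observational record and returns a random weight for that record. The experiment continues only while the record's surrogate looks unusual. The analysis rests on a dimension-free inequality for least-squares weights (Lemma 4.1). It allows continuous surrogates and requires no eigenvalue or tail conditions on the regressors.

Our third contribution is inference. Given enough waves, the weighted outcomes are i.i.d., have mean exactly equal to the long-term effect, and have bounded variance. Standard confidence intervals and finite-sample confidence sequences then apply. For a nonparametric surrogate index, the same design attains a minimax rate that does not involve the dimension of the covariates.

### 1.1 Related literature

This paper draws on three strands of work. The first concerns efficient experimental design. Hahn et al. (2011) learn an optimal allocation in two waves, and Kato et al. (2024) also choose the covariate distribution. Kawato (2026), the closest paper, brings this program to long-term effects using the bound of Chen and Ritzwoller (2023). Gao et al. (2026) use observational data to select participants for estimating heterogeneous effects. Armstrong (2022) and Li and Simchi-Levi (2026) show that sequential designs cannot improve on the best fixed-design efficiency bound. Their results are local to one distribution, whereas ours are uniform over a class.

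The second strand concerns estimation without smoothness. Robins and Ritov (1997) show that uniform guarantees require known assignment probabilities. Robins et al. (2009) and Balakrishnan et al. (2023) quantify the cost of rough nuisance functions. These papers take the sampling scheme as given. Our lower bounds use their mixture approach, together with moment matching as in Wu and Yang (2016), and add an argument that controls every $R$-wave design. Limits on rounds are known to affect rates in bandits (Perchet et al., 2016) and property testing (Canonne and Gur, 2018). Adaptive replication is studied for populations of coins by Lee and Valiant (2021) and for nested simulation by Giles and Haji-Ali (2019). We know of no earlier hierarchy of this kind for an average treatment effect.

The third strand supplies tools. Inverse sampling is due to Haldane (1945), and Neu and Bartók (2016) use it to estimate importance weights. Randomized multilevel estimation follows Giles (2008) and Rhee and Glynn (2015). Our least-squares weights are those of Vovk (2001) and Azoury and Warmuth (2001). The bound on their expected leverage appears in Forster and Warmuth (2002), and repeated thinning by leverage appears in Cohen et al. (2015). Dereziński et al. (2022) obtain unbiased least squares by choosing which points to label, which is impossible here.

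### 1.2 Paper organization

Section 2 describes the model and the designs. Section 3 states the minimax rates, Section 4 constructs the design, and Section 5 treats inference and nonparametric indices. Section 6 concludes. All proofs are in Appendix A.

## 2 Setting and identification

Section 2.1 defines the target and the class of distributions. Section 2.2 defines multi-wave designs and the minimax risk.

### 2.1 Model and target parameter

The observational sample consists of $n$ i.i.d. records $(X_i,S_i,Y_i)$ of covariates, surrogates and a long-term outcome. Let $G_x$ be the observational law of $S$ given $X=x$, and let $F_{w,x}$ be the law of the surrogate under treatment $w\in\{0,1\}$. The surrogate index is $\mu(s,x)=\mathbb E[Y\mid S=s,X=x]$.

**Assumption 2.1 (Bounded outcome and surrogate support).** *We have $0\le Y\le1$ and $F_{w,x}\ll G_x$.*

Write $r_w(s,x)=(dF_{w,x}/dG_x)(s)$, $\alpha=r_1-r_0$ and $\rho=r_1+r_0$. Expectations of these functions are taken under the observational law. The target is
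$$\tau=\mathbb E\int\mu(s,X)\,(F_{1,X}-F_{0,X})(ds)=\mathbb E[\alpha(S,X)Y].$$
Under surrogacy, comparability and external validity, $\tau$ is the long-term average treatment effect in the observational population (Kawato, 2026, Theorem 2.1). Our proofs use only the displayed formula.

**Assumption 2.2 (Overlap of order $q$).** *For given $q\in[2,\infty]$ and $B\ge2$, we have $\mathbb E[r_w^q]\le B^{q-1}$ for $w=0,1$. For $q=\infty$ this means $r_w\le B$.*

**Assumption 2.3 (Linear index with unrestricted coefficients).** *For a known measurable map $\phi$ with $K\ge3$ linearly independent coordinates, $\mu(S,X)=\phi(S)^\top\theta(X)$ almost surely, where $\theta$ is measurable.*

Assumption 2.3 holds automatically for a surrogate with $K$ categories. It also covers a linear regression on continuous surrogates that is fully interacted with the covariates. Section 5.2 replaces it by smoothness in $s$.

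Let $\mathcal P$ be the class of all laws satisfying Assumptions 2.1–2.3. No continuity in $x$ is imposed. The covariate space is a Borel subset of a Euclidean space with at least $10^5n^2$ points. One continuous covariate, or $2\log_2n+17$ binary covariates, is enough.

### 2.2 Multi-wave experimental designs

**Assumption 2.4 (Replication).** *The experimenter can recruit any number of participants with a chosen covariate value $x$ and place each in arm $1$, arm $0$, or a status-quo arm $\mathrm O$. Their surrogates are independent draws from $F_{1,x}$, $F_{0,x}$ or $G_x$, respectively. Their long-term outcomes are never observed.*

If the records predate the treatment, then $G_x=F_{0,x}$ and the status-quo arm is the control arm. If past treatment followed a known random rule, as in Kawato's simulations, the arm applies that rule. Otherwise it leaves participants to the existing selection process, which may be confounded. Some access to $G_x$ is needed. When $S(w)=w$, arms $0$ and $1$ reveal nothing, and the impossibility result of Robins and Ritov (1997) applies.

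Recruitment at chosen values is a substantive requirement. It suits covariates that index many cells with large pools of candidates, such as stores or search queries. If every participant's law is only within total variation $\epsilon$ of the requested law, a coupling shows that the risk of a $[-1,1]$-valued estimator changes by at most $4m\epsilon$.

An *$R$-wave design* chooses, in each of $R$ waves, a finite list of covariate values and arms. The list may depend on the observational sample, on earlier waves, and on an independent random seed. The design has *budget $m$* if its expected number of participants is at most $m$ under every law in $\mathcal P$. Define
$$\mathcal R_R=\inf_{\text{design},\,\hat\tau}\ \sup_{P\in\mathcal P}\mathbb E_P(\hat\tau-\tau)^2,$$
where the design has $R$ waves and budget $m$. We write $\mathcal R_\infty$ when the number of waves is unrestricted.

## 3 Minimax rates and the number of waves

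Section 3.1 treats a fixed number of waves and Section 3.2 a growing number. Section 3.3 considers designs that only reweight the covariate distribution. All lower bounds hold even if $G_x=F_{0,x}$ is known, so that there are only two arms.

### 3.1 A fixed number of waves

Define
$$\gamma=\frac{2(1-1/q)}{1+1/R},\qquad z=\frac{B^{1+1/R}K}{m}.$$

**Theorem 3.1 (Minimax rate with $R$ waves).** *Let $R<\infty$.*

*(a) If $\gamma\ne1$, there are constants $c,C>0$, depending only on $(q,R)$, such that*
$$c\min\Big\{1,\frac Bn+z^{\min\{1,\gamma\}}\Big\}\le\mathcal R_R\le C\min\Big\{1,\frac{B\log^2B}n+z^{\min\{1,\gamma\}}\Big\}.$$
*For $q=2$ the factor $\log^2B$ can be omitted.*

*(b) If $\gamma=1$ and $m\ge K$, then, with constants that also depend on $B$,*
$$c\Big\{\frac1n+\frac Km\log^{1/R}\frac{em}K\Big\}\le\mathcal R_R\le C\Big\{\frac1n+\frac Km\log^{3}\frac{em}K\Big\}.$$

*Both parts remain true if the number of participants must never exceed $m$.*

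The constants do not depend on $\phi$, $K$ or the covariate space. Since $\gamma>1$ is equivalent to $1/R<1-2/q$, the theorem gives an exact threshold.

**Corollary 3.1 (Waves needed for root-$n$ estimation).** *Fix $K$, $B$, $q$ and $R<\infty$, and let $m\asymp n\to\infty$. Then $\mathcal R_R=O(1/n)$ if and only if $q>2$ and $R>q/(q-2)$, where this ratio is $1$ for $q=\infty$.*

| | $R=1$ | $R=2$ | $R=3$ | $R=4$ |
|---|---|---|---|---|
| $q=2$ | $n^{-1/2}$ | $n^{-2/3}$ | $n^{-3/4}$ | $n^{-4/5}$ |
| $q=3$ | $n^{-2/3}$ | $n^{-8/9}$ | $n^{-1}$ † | $n^{-1}$ |
| $q=4$ | $n^{-3/4}$ | $n^{-1}$ † | $n^{-1}$ | $n^{-1}$ |
| $q=\infty$ | $n^{-1}$ † | $n^{-1}$ | $n^{-1}$ | $n^{-1}$ |

*Table 3.1. Minimax mean squared error when $m\asymp n$. A dagger indicates an additional logarithmic factor.*

Kawato's optimal variance is at most $1/m+B/n$ throughout $\mathcal P$. It therefore reflects neither the number of waves nor the number of features. The difference comes from surrogate values that are rare under the status quo. Weighting a record with such a value takes many participants, and finding out which records need them takes waves. Even under bounded ratios, each wave helps through the factor $B^{1+1/R}$.

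### 3.2 A growing number of waves

**Theorem 3.2 (Fully sequential designs).** *Let the surrogate have $K$ categories, let $\phi$ be their indicators, and let $m\ge K$. With absolute constants,*
$$\mathcal R_\infty\asymp\min\Big\{1,\frac Bn+\frac{BK}m\Big\},$$
*and $1+\lceil\log_2(m/K)\rceil$ waves attain this order. If $q=2$ and $m\ge B^{3/2}K$, then for every finite $R$,*
$$\mathcal R_R\ge c\,\frac{BK}m\Big(\frac mK\Big)^{1/(2R+1)},$$
*where $c>0$ is absolute.*

Thus, for fixed $B$, $q=2$ and $n\ge m/K$, order $\log(m/K)$ waves are necessary and sufficient to match a fully sequential design up to a constant.

### 3.3 Designs with a bounded sampling density ratio

**Proposition 3.1 (Bounded reweighting is not enough).** *Let the covariate space be infinite and fix $\Gamma<\infty$. Suppose a design with budget $m$ draws each participant's covariate, given the past, from a law with density at most $\Gamma$ relative to the target covariate law. Then every estimator has worst-case risk at least an absolute constant, for all $n$, $m$ and $R$.*

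Neyman-type sampling rules have this property when the variances they use are bounded above and away from zero. Rate conditions on the nuisance functions cannot simply be dropped for those rules.

## 4 Experimental design and estimation

Section 4.1 gives an inequality for least-squares weights. Section 4.2 uses these weights to construct the design.

### 4.1 Leverage weights

Take points $Z_1,\dots,Z_M,t$ and any measurable map $\phi$ into $\mathbb R^K$. Let $\Pi$ be the orthogonal projection onto the column space of the matrix with rows $\phi(Z_1)^\top,\dots,\phi(Z_M)^\top,\phi(t)^\top$. Define the weights and the leverage of $t$ by
$$a_j(t)=\Pi_{j,M+1}\quad(j\le M),\qquad h(t)=\Pi_{M+1,M+1}.$$

**Lemma 4.1 (Dimension-free bound).** *Let $Z_1,\dots,Z_M$ be i.i.d. from any law $G$.*

*(a) We have $\sum_ja_j(t)\phi(Z_j)=\{1-h(t)\}\phi(t)$ and $\|a(t)\|^2\le1/4$. Also, $a_j(t)=0$ if $\phi(Z_j)=0$ or $\phi(t)=0$.*

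*(b) We have $\mathbb E\int h\,dG\le K/(M+1)$.*

*(c) For every $f\in L^2(G)$,*
$$(M+1)\,\mathbb E\Big\|\int a(t)f(t)\,G(dt)\Big\|^2\le\int f^2\,dG.$$

Parts (a) and (b) are standard. They say that the batch reproduces every linear index at $t$, apart from a fraction $h(t)$ that is small on average. Part (c), which we have not found in the literature, says that the weights have no more second moment than the density ratio they replace.

### 4.2 The multi-wave procedure

Given its covariate, a record's surrogate is exchangeable with those of status-quo participants. The record can therefore stand in for a whole batch, although it is the only member with an outcome. The fraction $h(t)$ left over is passed to a larger batch.

Attach independent uniform variables to every surrogate, so that a point is $t=(s,u_0,u_1,\dots)$. Let $Z$ denote the record's augmented surrogate. Fix batch sizes $M_\ell$ and probabilities $1\ge\pi_0\ge\pi_1\ge\cdots>0$ for levels $0\le\ell\le\bar\ell$. We allow $\bar\ell=\infty$ if $\pi_\ell\to0$.

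**Algorithm 4.1 (Weighting one record).** Let $\mathcal U_0$ be the set of all points.

1. **Random cap.** Independently draw $\Lambda\ge-1$ with $\Pr(\Lambda\ge\ell)=\pi_\ell$ and $\Lambda\le\bar\ell$. Divide levels $0,\dots,\Lambda$ into consecutive blocks of $\lceil(\Lambda+1)/R\rceil$ levels, the last possibly shorter. Each block is one wave.
2. **Recruitment.** At a block that starts with level $\ell$, stop if $Z\notin\mathcal U_\ell$. Otherwise, for each level $\ell'$ in the block, recruit $M_{\ell'}$ participants with covariate $X$ in each arm.
3. **Unresolved points.** At level $\ell$, use the features $\phi_\ell(t)=\phi(s)1\{t\in\mathcal U_\ell\}$. Compute the leverage $h_\ell$ from that level's status-quo batch, and set
$$\mathcal U_{\ell+1}=\{t\in\mathcal U_\ell:u_\ell<h_\ell(t)\}.$$
4. **Weight.** Compute $a_1$ from the same features and batch, with the first member of the batch replaced by $Z$. With $Z^1_{\ell j}$ and $Z^0_{\ell j}$ the level's treated and control points, set
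$$A_\ell=\sum_{j=1}^{M_\ell}\{a_1(Z^1_{\ell j})-a_1(Z^0_{\ell j})\}.$$
5. **Score.** Return $\Psi=Y\sum_{\ell=0}^{\Lambda}A_\ell/\pi_\ell$.

By Lemma 4.1(a), $A_\ell=0$ when $Z\notin\mathcal U_\ell$, so stopping discards only zero terms. We run the algorithm independently and in parallel for all records and report $\hat\tau=n^{-1}\sum_i\Psi_i$. This is an $R$-wave design. For the analysis, $\mathcal U_\ell$ and $A_\ell$ are defined at all levels from potential participants, whether recruited or not.

**Lemma 4.2 (Moments of the levels).** *For every $\ell$ and every bounded $\nu(s,x)$ that is linear in $\phi(s)$ for $G_x$-almost every $s$,*
$$\Pr(Z\in\mathcal U_{\ell+1})\le K/M_\ell,\tag{4.1}$$
$$\mathbb E[A_\ell\,\nu(S,X)]=\mathbb E[\alpha\nu\,1\{Z\in\mathcal U_\ell\setminus\mathcal U_{\ell+1}\}],\tag{4.2}$$
$$\mathbb E[A_\ell^2]\le\mathbb E[(\alpha^2+\rho/4)\,1\{Z\in\mathcal U_\ell\}].\tag{4.3}$$

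Given $(S,X)$, the outcome is independent of the participants and the uniforms. Hence $\mathbb E[A_\ell Y]=\mathbb E[A_\ell\mu]$, and the means in (4.2) telescope toward $\tau$.

## 5 Inference without nuisance estimation

Section 5.1 gives unbiased scores and time-uniform inference. Section 5.2 removes the linearity assumption.

### 5.1 Unbiased scores and time-uniform coverage

**Theorem 5.1 (Exact unbiasedness).** *Let $1/R<\lambda<1-2/q$. Run Algorithm 4.1 with $M_\ell=2^{\ell+1}K$, $\pi_\ell=2^{-\lambda\ell}$ and $\bar\ell=\infty$. Under every law in $\mathcal P$, the scores are i.i.d. with*
$$\mathbb E\Psi=\tau,\qquad\mathbb E\Psi^2\le\sigma^2:=\frac{5B^{2-2/q}}{(1-2^{-(1-2/q-\lambda)/2})^2}.$$
*The expected number of participants per record is at most $12RK/(1-2^{-(\lambda-1/R)})$.*

This design does not use $B$. Whenever $\operatorname{Var}\Psi>0$, the ordinary $t$-interval for the mean of the scores is asymptotically valid. With a known bound $B$, the construction of Catoni (2012) and Wang and Ramdas (2023) gives finite-sample coverage as records are processed.

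**Corollary 5.1 (Finite-sample confidence sequence).** *Let $\varphi(y)=\operatorname{sign}(y)\log(1+|y|+y^2/2)$. Fix $\varepsilon\in(0,1)$ and positive numbers $b_i$. In the setting of Theorem 5.1, with probability at least $1-\varepsilon$, the intervals*
$$\Big\{\vartheta:\Big|\sum_{i\le t}\varphi\big(b_i(\Psi_i-\vartheta)\big)\Big|<\frac{\sigma^2}2\sum_{i\le t}b_i^2+\log\frac2\varepsilon\Big\}$$
*contain $\tau$ for all $t\le n$.*

### 5.2 Nonparametric surrogate indices

**Theorem 5.2 (Smoothness in the surrogate alone).** *Let $S\in[0,1]^d$. Replace Assumption 2.3 by the condition that every $\mu(\cdot,x)$ lies in the unit ball of the Hölder space $C^\beta$, where $\beta>0$. If $q>2$ and $q/(q-2)<R\le\infty$, then*
$$\mathcal R_R\asymp n^{-1}+m^{-2\beta/(2\beta+d)},$$
*with constants depending only on $(\beta,d,q,B)$.*

Any positive smoothness in $s$ therefore permits root-$n$ estimation, and the experiment it requires has size of order $n^{1+d/(2\beta)}$.

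## 6 Conclusion

When covariates are too rich for nuisance estimation, replication at the covariate values of observational records can take its place. The number of waves then determines the rate, and $R>q/(q-2)$ is the exact condition for root-$n$ inference. Three refinements remain open: the power of the logarithm when $\gamma=1$, the need for the factor $\log^2B$ in Theorem 3.1(a), and the optimal constants. We do not claim that our estimator attains the pointwise efficiency bound.

## Appendix A. Proofs

Appendix A.1 proves the lemmas of Section 4. Appendices A.2 and A.3 prove the upper and lower bounds of Section 3. Appendix A.4 proves the results of Section 5.

### A.1 Proofs for Section 4

**Proof of Lemma 4.1.** (a) The projection $\Pi$ fixes the feature matrix, and the last row of this identity is the first claim. Idempotence gives $\|a\|^2=h-h^2\le1/4$. A zero row of the feature matrix gives a zero row and column of $\Pi$.

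(b) If $t\sim G$ independently, the $M+1$ diagonal entries of $\Pi$ are exchangeable, and their sum is at most $K$.

(c) Add independent points $Z_{M+1},Z_{M+2}\sim G$, and write $f_i=f(Z_i)$. Let $N$ be the orthogonal projection of $\mathbb R^{M+2}$ onto $\{c:\sum_ic_i\phi(Z_i)=0\}$, with columns $N_i$. Then $N_i^\top N_j=N_{ij}$. We set $0/0=0$.

Take $i=M+1$ and $j=M+2$. Deleting point $j$ restricts this subspace to $c_j=0$, that is, to $c\perp N_j$. The projection onto the restricted subspace is $N-N_jN_j^\top/N_{jj}$. It equals $I-\Pi$ for $t=Z_i$, padded with zeros in coordinate $j$. Its $i$-th column,
$$N_i-N_jN_{ij}/N_{jj},$$
therefore has first $M$ entries $-a(Z_i)$ and $j$-th entry zero. The same holds with $i$ and $j$ interchanged. The inner product of these two columns gives
$$a(Z_i)^\top a(Z_j)=\Delta_{ij}:=-N_{ij}+\frac{N_{ij}^3}{N_{ii}N_{jj}}.$$

Define $\Delta_{ij}$ by this formula for all $i,j\le M+2$. Then $\Delta_{ii}=0$, and exchangeability gives
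$$(M+2)(M+1)\,\mathbb E\Big\|\int af\,dG\Big\|^2=\mathbb E\sum_{i,j}f_if_j\Delta_{ij}.$$
The matrix $N$ is positive semidefinite, $|N_{ij}|\le\sqrt{N_{ii}N_{jj}}$, and $\sum_jN_{ij}^2=N_{ii}$. Hence
$$\sum_{i,j}f_if_j\Delta_{ij}\le\sum_{i,j}N_{ij}^2\frac{|f_if_j|}{\sqrt{N_{ii}N_{jj}}}\le\frac12\sum_{i,j}N_{ij}^2\Big(\frac{f_i^2}{N_{ii}}+\frac{f_j^2}{N_{jj}}\Big)\le\sum_if_i^2.$$
Taking expectations proves (c). $\square$

**Proof of Lemma 4.2.** Condition on $X$ and on the participants of levels below $\ell$, but not on $Z$. This fixes $\mathcal U_\ell$. Write $G,F_0,F_1$ for the laws of augmented points and $M=M_\ell$. Membership in $\mathcal U_\ell$ and the value $h_\ell(t)$ do not depend on the coordinate $u_\ell$ of $t$. Integrating out that coordinate gives (4.1) by Lemma 4.1(b). It also shows that the right side of (4.2) equals
$$\mathbb E\int_{\mathcal U_\ell}(1-h_\ell)\,\nu\alpha\,dG.$$

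The batch $Z_1=Z,Z_2,\dots,Z_M$ of Step 4 is i.i.d. from $G$. The vector
$$W=\sum_j\{a(Z^1_{\ell j})-a(Z^0_{\ell j})\}$$
has $W_1=A_\ell$, and the pairs $(W_i,Z_i)$ are exchangeable. By Lemma 4.1(a),
$$\mathbb E[A_\ell\nu(Z)]=\frac1M\mathbb E\sum_iW_i\nu(Z_i)=\mathbb E\int_{\mathcal U_\ell}(1-h)\,\nu\,d(F_1-F_0).$$
Here $h$ has the same law as $h_\ell$, which proves (4.2).

Given the batch, the summands of $W$ are independent. Therefore
$$\mathbb EA_\ell^2=\frac{\mathbb E\|W\|^2}M\le M\,\mathbb E\Big\|\int a\,\alpha1_{\mathcal U_\ell}\,dG\Big\|^2+\mathbb E\int_{\mathcal U_\ell}\|a\|^2\rho\,dG.$$
Parts (c) and (a) of Lemma 4.1 give (4.3). $\square$

### A.2 Upper bounds

Jensen's inequality under the law $r_w\,dP$ gives $\mathbb Er_w^2\le B$. Thus $\mathbb E\rho=2$, $\mathbb E\rho^2\le4B$ and $\|\rho\|_q\le2B^{1-1/q}$. If an event $\mathcal E$ has probability at most $p$, Hölder's inequality gives
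$$\mathbb E[\rho1_{\mathcal E}]\le2\min\{1,Bp\}^{1-1/q},\qquad\mathbb E[\rho^21_{\mathcal E}]\le4B\min\{1,Bp\}^{1-2/q}.\tag{A.1}$$
Equation (4.2) and Minkowski's inequality give
$$|\mathbb E\Psi-\tau|\le\mathbb E[\rho1\{Z\in\mathcal U_{\bar\ell+1}\}],\qquad\|\Psi\|_2\le\sum_\ell\sqrt{\mathbb EA_\ell^2/\pi_\ell}.\tag{A.2}$$

**Proof of the upper bounds in Theorem 3.1.** The estimator zero has risk at most one, so assume $z\le1$.

(i) *Dyadic levels.* Let $M_\ell=2^{\ell+1}K$. Then $\Pr(Z\in\mathcal U_\ell)\le2^{-\ell}$, and (4.3) and (A.1) give
$$\mathbb EA_\ell^2\le v_\ell:=5B\min\{1,B2^{-\ell}\}^{1-2/q}.\tag{A.3}$$
Given $\Lambda=\ell$, each block has at most $b=\lfloor\ell/R\rfloor+1$ levels. A block starting at level $j$ uses at most $6K2^{j+b}$ participants and is run with probability at most $2^{-j}$. The expected cost given $\Lambda=\ell$ is therefore at most
$$c_\ell:=12RK2^{\ell/R}.\tag{A.4}$$

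(ii) *The case $q>2$.* Let $\bar\ell$ be the least integer with $2^{\bar\ell}\ge Bz^{-R/(R+1)}$. By (A.1) and (A.2), the squared bias is at most $4z^\gamma$. Put
$$\Sigma=\sum_{\ell\le\bar\ell}(v_\ell c_\ell)^{1/3},\qquad p_\ell=\frac{m\,v_\ell^{1/3}}{c_\ell^{2/3}\Sigma},\qquad\pi_\ell=\min\{1,p_\ell/n\}.$$
The $\pi_\ell$ are nonincreasing, and the expected total cost is at most $\sum_\ell p_\ell c_\ell=m$. Since $1/(n\pi_\ell)\le1/n+1/p_\ell$,
$$\sqrt{\operatorname{Var}\hat\tau}\le\sum_\ell\sqrt{v_\ell/n}+\sqrt{\Sigma^3/m}.$$
The first term is at most $C\sqrt{B/n}\log B$. With $y_\ell=2^\ell/B$,
$$v_\ell c_\ell=60R\,mz\times\begin{cases}y_\ell^{1/R},&y_\ell\le1,\\ y_\ell^{(1+1/R)(1-\gamma)},&y_\ell>1.\end{cases}$$
Summing shows that $\Sigma^3/m$ is at most $Cz$ if $\gamma>1$, at most $Cz\log^3(e/z)$ if $\gamma=1$, and at most $Cz^\gamma$ if $\gamma<1$.

(iii) *The case $q=2$.* Let $L=(m/K)^{1/(R+1)}$. Use one level per wave, with $M_\ell=\lceil KL^{\ell+1}\rceil$ for $0\le\ell<R$. Level $\ell$ is reached with probability at most $L^{-\ell}$, so a record that is used costs at most $6RKL$ in expectation. Set every $\pi_\ell$ equal to $\min\{1,m/(6RKLn)\}$. The budget holds, and the risk is at most
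$$5R^2B\Big(\frac1n+\frac{6RKL}m\Big)+4BL^{-R}\le C\Big(\frac Bn+z^\gamma\Big).$$

(iv) *A hard budget.* Calibrate the design to budget $m/2$. If a wave would take the total above $m$, stop and report zero. The costs of the records are independent and at most $CM_{\bar\ell}$, and $m/M_{\bar\ell}\ge cz^{-1/(R+1)}$. The multiplicative Chernoff bound shows that stopping has probability at most $\exp(-c'z^{-1/(R+1)})\le Cz$. This adds at most $Cz$ to the risk. $\square$

**Proof of the upper bounds in Theorem 3.2.** For a record $(X,S,Y)$, recruit triples $(S^{\mathrm O}_j,S^1_j,S^0_j)$ at $X$. Define
$$T=\min\{j:S_j^{\mathrm O}=S\},\qquad A(M)=\sum_{j\le\min\{T,M\}}\big(1\{S^1_j=S\}-1\{S^0_j=S\}\big).$$
Given the record, $T$ is geometric with parameter $g=G_X(\{S\})$ and is independent of the summands. Each summand has mean $\alpha g$ and second moment at most $\rho g$. Using the conditional moments $\mathbb ET=1/g$ and $\mathbb ET^2\le2/g^2$, we get
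$$\mathbb E[A(M)\mid X,S,Y]=\alpha\{1-(1-g)^M\},\qquad\mathbb EA(M)^2\le\mathbb E[\rho+2\rho^2]\le9B.$$
Unconditionally, $\mathbb ET=\mathbb E[1/g]\le K$.

Recruit to the cumulative total of $K2^{r-1}$ triples in wave $r$, and stop after the wave that contains $T$. This uses at most $K+2T$ triples, so the expected cost is at most $9K$. The stated number of waves allows $M\ge m$. By Markov's inequality and (A.1) with $q=2$, the squared bias of $A(M)Y$ is at most $4BK/m$. Use each record independently with probability $\pi=\min\{1,m/(9Kn)\}$, and divide its score by $\pi$. The variance of the average is at most $9B(1/n+9K/m)$. $\square$

### A.3 Lower bounds

The term $B/n$ follows from a two-point argument. Let $X$ be constant, and take $s_0,s_1$ with linearly independent feature vectors. Let $G=F_0$ put mass $1/B$ on $s_1$ and the rest on $s_0$, and let $F_1$ be concentrated at $s_1$. Let $Y$ be Bernoulli with $\mu(s_0)=1/2$ and $\mu(s_1)\in\{1/2,1/2+\eta\}$. The two targets differ by at least $\eta/2$. The experiment does not distinguish the two laws, so the Kullback–Leibler divergence is $O(n\eta^2/B)$. Taking $\eta=c\min\{1,\sqrt{B/n}\}$ gives risk at least $c'\min\{1,B/n\}$.

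For the remaining terms, Appendix A.3.1 constructs priors. Appendix A.3.2 reduces the risk to a count of informative records, and Appendix A.3.3 bounds that count.

#### A.3.1 Construction of the priors

Let $X$ be uniform on $J\ge10^5n^2$ values, and let $k=\lfloor(K-1)/2\rfloor\ge K/4$. Choose $2k+1$ surrogate values with linearly independent feature vectors, so that every function on them satisfies Assumption 2.3. Call one of them $s_0$ and group the others into $k$ pairs.

Fix masses $1/4\ge u_0\ge\cdots\ge u_Q=:u>0$ with $Bu\le1$, and probabilities $w_0,\dots,w_Q$ with $w_Q\ge1/2$. Independently for every covariate value and pair, draw a *type* $j$ with probability $w_j$ and a *split* $\xi$ uniformly from $\{1/4,1/2,3/4\}$. The two points of the pair have *shares* $\xi$ and $1-\xi$. Define a law as follows.

- Under $G_x=F_{0,x}$, a point with type $j$ and share $\omega$ has mass $\omega u_j/k$. The remaining mass, at least $3/4$, is at $s_0$.
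- Under $F_{1,x}$, every paired point has mass $\delta/(2k)$, where $\delta=(Bu)^{1-1/q}/3$. The remaining mass is at $s_0$.
- The outcome is Bernoulli with mean $1/2+\eta b(\omega)$ at points of type $Q$, and mean $1/2$ elsewhere. Here $0\le\eta\le1/12$, $b(1/4)=3$, $b(1/2)=-3$ and $b(3/4)=1$.

The function $b$ satisfies
$$\sum_\omega b(\omega)=1,\qquad\sum_\omega\omega b(\omega)=\sum_\omega\omega^2b(\omega)=0.\tag{A.5}$$

Every such law belongs to $\mathcal P$. Indeed, $r_0=1$, while $r_1\le4/3$ at $s_0$ and $r_1\le2\delta/u$ elsewhere. This gives $r_1\le B$ if $q=\infty$. Otherwise,
$$\mathbb Er_1^q\le(4/3)^{q-1}+\delta(2\delta/u)^{q-1}\le\tfrac43(2B/3)^{q-1}\le B^{q-1}.$$

Write $\mathbb P_\eta$ for the joint law of the parameters and the data. Let $\mathcal D$ be the event that $X_1,\dots,X_n$ are distinct. Record $i$ is *rare* if $S_i$ belongs to a pair of type $Q$ at $X_i$. A *hit* on record $i$ is a participant at $X_i$, in arm $0$ or $\mathrm O$, whose surrogate lies in the same pair as $S_i$. On $\mathcal D$, let $H$ count the rare records with at least two hits. Set $H=0$ off $\mathcal D$.

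#### A.3.2 Reduction to records with two hits

**Lemma A.1 (Testing bound).** *Fix a design, and let $\eta>0$ satisfy $144\eta^2(1+\mathbb E_0H)\le1$. Every estimator has risk at least $(\eta\delta)^2/2304$ at one of the laws constructed with parameter $0$ or $\eta$. In particular, its worst-case risk over $\mathcal P$ is at least $c\delta^2/(1+\mathbb E_0H)$, where $c>0$ is absolute.*

**Proof.** (i) *Separation.* Under $\mathbb P_0$, $\tau=0$. Under $\mathbb P_\eta$, $\tau$ is the average of $Jk$ independent copies of
$$\eta\,1\{\text{type}=Q\}\big[(\delta/2-u\xi)b(\xi)+\{\delta/2-u(1-\xi)\}b(1-\xi)\big].$$
By (A.5), their mean is $w_Q\eta\delta/3\ge\eta\delta/6$. Since $u\le3\delta/2$, their absolute value is at most $7.5\eta\delta$. Chebyshev's inequality gives $\mathbb P_\eta(\tau<\eta\delta/12)\le8100/J\le0.081$.

(ii) *Information.* Work on $\mathcal D$. For a rare record, let $\omega_i$ be the share of $S_i$. Draw $e_i\sim\text{Bernoulli}(\omega_i)$ in advance to decide whether its first hit, if any, equals $S_i$. Given the types and all $(X_i,S_i)$, the triples $(\omega_i,e_i,Y_i)$ of rare records are independent, with probabilities
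$$\tfrac13\,\omega\cdot\omega^e(1-\omega)^{1-e}\{1+2\eta(2y-1)b(\omega)\}.$$
By (A.5), their sum over $\omega$ does not depend on $\eta$.

Let $\mathcal G$ contain the types, the observational sample, the $e_i$, the splits of all pairs without a rare record, the seed, and independent uniforms for generating participants. Its law on $\mathcal D$ does not depend on $\eta$. Given $\mathcal G$, the $\omega_i$ are independent. The likelihood ratio of $\omega_i$ is $1+\zeta_i$, where $\zeta_i=2\eta(2Y_i-1)b(\omega_i)$ has conditional mean zero under $\mathbb P_0$ and $|\zeta_i|\le6\eta\le1/2$. Since $-\log(1+\zeta)\le-\zeta+\zeta^2$ on this range, each $\omega_i$ contributes divergence at most $36\eta^2$.

The experiment can be generated from $\mathcal G$ while inspecting $\omega_i$ only at the second hit on record $i$. Choosing a participant's pair requires only the types. Choosing the point within the pair requires a hidden split only for a second or later hit on a rare record. Thus the data are a function of $\mathcal G$ and of $H\le n$ adaptively inspected independent variables. The chain rule bounds the conditional divergence by $36\eta^2\mathbb E_0[H\mid\mathcal G]$. By Pinsker's and Jensen's inequalities, the two laws of the data are within total variation
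$$n^2/J+\sqrt{18\eta^2\mathbb E_0H}\le0.36.$$

(iii) *Risk.* The two error probabilities of the test $\{\hat\tau\ge\eta\delta/24\}$ sum to at least $0.64$. By step (i), the probabilities of $|\hat\tau-\tau|\ge\eta\delta/24$ under the two priors sum to at least $1/2$. One of them is at least $1/4$, which proves the lemma. $\square$

#### A.3.3 The number of hits available in $R$ waves

Let $Q\ge R$. Take $w_Q=1/2$ and $w_j=1/(4Q)$ for $1\le j<Q$, so that $w_0\ge1/4$. Suppose $u_0\ge1/8$ and $u_j=u_1L^{-(j-1)}$ for $j\ge1$, where $L\ge1$. Put $\kappa_j=k/(4u_j)$ and $\bar u=\sum_jw_ju_j\ge1/32$. Let $N_{i,r}$ count the participants at $X_i$ in arms $0$ and $\mathrm O$ through wave $r$.

**Lemma A.2 (Limited adaptivity).** *Every $R$-wave design with budget $m$ satisfies*
$$\mathbb E_0H\le16u\,\mathbb E_0\Big[1_{\mathcal D}\sum_i\min\{1,N_{i,1}/\kappa_1\}^2\Big]+\frac{12Q}{Q-R+1}\,\frac{um}{kL}.$$

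**Proof.** (i) *A shadow run.* Work under $\mathbb P_0$, on $\mathcal D$, and fix $i$ with $S_i\ne s_0$. Condition on the observational sample, the seed, and the types and splits of all pairs other than that of record $i$. Its own pair has type $j$ with probability $w_ju_j/\bar u$.

Consider a shadow run of the design in which every hit on $i$ is reported as $s_0$. Its law does not depend on the type or split of this pair. Condition on this run too. Let $0=\tilde N_0\le\cdots\le\tilde N_R$ be its counterparts of $N_{i,r}$.

Given type $j$, each of these participants who reported $s_0$ is independently a hit with probability at most $(4/3)u_j/k=1/(3\kappa_j)$. The true and shadow runs recruit the same participants through the wave of the first hit. In particular, $\tilde N_1=N_{i,1}$.

(ii) *The first wave.* The record is rare with probability $u/(2\bar u)\le16u$. If $R=1$, a rare record has two hits with probability at most $\min\{1,\tilde N_1/\kappa_1\}^2$. The same bound is trivial if $\tilde N_1>\kappa_1$. These cases give the first term.

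(iii) *Later waves.* Suppose $R\ge2$ and $\tilde N_1\le\kappa_1$. Put $\chi=\min\{1,\tilde N_R/\kappa_Q\}$. The probability that the record is rare and has a hit is at most $u\chi/(2\bar u)$.

For $1\le j<Q$, let $r(j)$ be the largest $r\le R$ with $\tilde N_{r-1}\le\kappa_j$. Under type $j$, there is no hit before wave $r(j)$ with probability at least $2/3$. On that event, $N_{i,R}\ge\tilde N_{r(j)}$.

Call $j$ good if $\tilde N_{r(j)}\ge\chi\kappa_{j+1}$. This holds if $r(j)=R$. Otherwise $\tilde N_{r(j)}>\kappa_j\ge\tilde N_1$, so $2\le r(j)\le R-1$, and $j$ can fail to be good only if $\tilde N_{r(j)}\in(\kappa_j,\kappa_{j+1})$. These intervals are disjoint, so at most $R-2$ indices fail. At least $Q-R+1$ are good. Since $u_j\kappa_{j+1}=kL/4$, the conditional mean of $N_{i,R}$ is at least
$$\sum_{j\text{ good}}\frac{w_ju_j}{\bar u}\cdot\frac23\chi\kappa_{j+1}\ge\frac{(Q-R+1)\,kL\chi}{24Q\,\bar u}.$$
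Compare this with the probability bound $u\chi/(2\bar u)$, take expectations, and sum over $i$. On $\mathcal D$, the sum $\sum_iN_{i,R}$ is at most the total number of participants. This gives the second term. $\square$

#### A.3.4 Completion of the proofs

Take $u_j=L^{-j}/4$ for $0\le j\le Q$, so that $\kappa_1=kL$. Since $\min\{1,y\}^2\le y$, Lemma A.2 gives
$$\mathbb E_0H\le\Big(16+\frac{12Q}{Q-R+1}\Big)\frac{um}{kL}.\tag{A.6}$$

**Lower bound in Theorem 3.1(a).** Let $Q=R$ and $u=v/B$ for $v\in(0,1/2]$, so that $L=(4u)^{-1/R}$. Lemma A.1 and (A.6) give
$$\mathcal R_R\ge\frac{c\,v^{2-2/q}}{1+v^{1+1/R}/z}.$$
The choice $v=1/2$ gives $c\min\{1,z\}$. The choice $v=\frac12\min\{1,z\}^{R/(R+1)}$ gives $c\min\{1,z^\gamma\}$. Combine these with the two-point bound. This argument is also valid when $\gamma=1$. $\square$

**Lower bound in Theorem 3.1(b).** By the preceding argument, we may assume that $z$ is small. Let $Q=R$ and $I=\lfloor\log_2(1/z)/(4R+4)\rfloor\ge1$. For each $a\in\{8B2^j:1\le j\le I\}$, take
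$$u_1=\frac1{4a},\qquad L=Ia,\qquad u_0=\frac14-\frac1{w_0}\sum_{j\ge1}w_ju_j.$$
Then $u_0\in[1/8,1/4]$, $Bu\le1$, $\kappa_1=ka$ and $\bar u=w_0/4$.

On $\mathcal D$, the law of the observational sample under $\mathbb P_0$ depends on these parameters only through $\bar u$. It is therefore the same for every $a$, and so is the law of the first-wave counts. For every $N\ge0$, two geometric sums give
$$\sum_aka\min\{1,N/(ka)\}^2\le4N.$$
Hence, for some $a$, the expectation in the first term of Lemma A.2 is at most $4m/(Ika)=4m/(kL)$.

For this $a$ we have $u=IL^{-R}/4$. Writing $v=Bu$, we obtain $\mathbb E_0H\le Cv^{1+1/R}/(zI^{1/R})$. Because $2-2/q=1+1/R$, Lemma A.1 gives risk at least
$$c\min\{v^{1+1/R},\,zI^{1/R}\}.$$
Finally, $L\le8B4^I$ implies $v^{1+1/R}\ge c_{B,R}\,4^{-I(R+1)}\ge c_{B,R}\sqrt z$. The risk is therefore at least $c_{B,R}\,z\log^{1/R}(1/z)$. $\square$

**Lower bounds in Theorem 3.2.** For $\mathcal R_\infty$, use a single type, with $Q=0$ and $u=1/(2B)$. Then $\delta\ge1/6$. On $\mathcal D$, each participant is a hit with conditional probability at most $u/k$. Thus every design satisfies
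$$\mathbb E_0H\le um/k\le2m/(BK).\tag{A.7}$$
Lemma A.1 and the two-point bound give the first claim.

For the last claim, take $Q=2R$ and $L=(m/K)^{1/(2R+1)}$. Then
$$u=\frac{L^{-2R}}4=\frac{LK}{4m}\le\frac14\Big(\frac Km\Big)^{2/3}\le\frac1B.$$
By (A.6), $\mathbb E_0H\le40$. Lemma A.1 gives risk at least $cBu$, as required. $\square$

**Proof of Proposition 3.1.** Use the single-type prior with $J\ge\max\{10^5n^2,\Gamma mn\}$. Given the past, a participant shares a covariate value with some record with probability at most $\Gamma n/J$. Thus $\mathbb E_0H\le1$, and Lemma A.1 applies with $\delta\ge1/6$. $\square$

### A.4 Proofs for Section 5

**Proof of Theorem 5.1.** By (A.3), $\mathbb EA_\ell^2\le5B^{2-2/q}2^{-\ell(1-2/q)}$. Summing the series in (A.2) gives $\|\Psi\|_2\le\sigma$ and justifies taking expectations term by term. Equation (4.2) telescopes, and the remainder vanishes by (A.1), so $\mathbb E\Psi=\tau$. By (A.4), the expected cost is at most $\sum_\ell\pi_\ell c_\ell$, which is the stated bound. $\square$

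**Proof of Corollary 5.1.** We have $e^{\pm\varphi(y)}\le1\pm y+y^2/2$. By Theorem 5.1, both processes
$$\prod_{i\le t}\exp\big\{\pm\varphi\big(b_i(\Psi_i-\tau)\big)-b_i^2\sigma^2/2\big\}$$
are nonnegative supermartingales starting at one. By Ville's inequality, each reaches $2/\varepsilon$ with probability at most $\varepsilon/2$. $\square$

**Proof of Theorem 5.2.** For the upper bound, it suffices to use the least admissible $R$. Partition $[0,1]^d$ into equal cubes. Let $\phi$ span the piecewise polynomials of degree less than $\beta$, and let $K$ be its dimension. Taylor expansion gives a bounded function $\nu$, linear in $\phi(s)$, with $\|\mu-\nu\|_\infty\le CK^{-\beta/d}$.

Use the scores of Theorem 5.1. Their cost and second-moment bounds do not use Assumption 2.3. Applying (4.2) to $\nu$ gives
$$|\mathbb E\Psi-\tau|\le\Big(2+\sum_\ell\sqrt{v_\ell}\Big)\|\mu-\nu\|_\infty\le CK^{-\beta/d}.$$
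Use each record with probability $\min\{1,m/(CKn)\}$, and divide its score by that probability. The risk is at most $C(1/n+K/m+K^{-2\beta/d})$. Take $K\asymp m^{d/(2\beta+d)}$.

For the lower bound, use the single-type prior with $K\ge3$ of the same order. Place its points on a grid with spacing of order $K^{-1/d}$, and let $\eta=cK^{-\beta/d}$. For small $c$, disjoint smooth bumps extend every regression function in the prior to the unit ball of $C^\beta$. By (A.7), $144\eta^2(1+\mathbb E_0H)\le1$. Lemma A.1 gives risk at least $c'm^{-2\beta/(2\beta+d)}$ for any number of waves. The two-point argument, with one smooth bump, gives the term $1/n$. $\square$

## References

Armstrong, T. B. (2022). Asymptotic efficiency bounds for a class of experimental designs. arXiv:2205.02726.

Athey, S., Chetty, R., Imbens, G. W., and Kang, H. (2026). The surrogate index: Combining short-term proxies to estimate long-term treatment effects more rapidly and precisely. *Review of Economic Studies*, 93, 2284–2312.

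Azoury, K. S., and Warmuth, M. K. (2001). Relative loss bounds for on-line density estimation with the exponential family of distributions. *Machine Learning*, 43, 211–246.

Balakrishnan, S., Kennedy, E. H., and Wasserman, L. (2023). The fundamental limits of structure-agnostic functional estimation. arXiv:2305.04116.

Canonne, C. L., and Gur, T. (2018). An adaptivity hierarchy theorem for property testing. *Computational Complexity*, 27, 671–716.

Catoni, O. (2012). Challenging the empirical mean and empirical variance: A deviation study. *Annales de l'Institut Henri Poincaré, Probabilités et Statistiques*, 48, 1148–1185.

Chen, J., and Ritzwoller, D. M. (2023). Semiparametric estimation of long-term treatment effects. *Journal of Econometrics*, 237, 105545.

Cohen, M. B., Lee, Y. T., Musco, C., Musco, C., Peng, R., and Sidford, A. (2015). Uniform sampling for matrix approximation. *Innovations in Theoretical Computer Science*.

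Dereziński, M., Warmuth, M. K., and Hsu, D. (2022). Unbiased estimators for random design regression. *Journal of Machine Learning Research*, 23.

Forster, J., and Warmuth, M. K. (2002). Relative expected instantaneous loss bounds. *Journal of Computer and System Sciences*, 64, 76–102.

Gao, J., Su, X., Ma, M., et al. (2026). Budgeted active experimentation for treatment effect estimation from observational and randomized data. arXiv:2602.22021.

Giles, M. B. (2008). Multilevel Monte Carlo path simulation. *Operations Research*, 56, 607–617.

Giles, M. B., and Haji-Ali, A.-L. (2019). Multilevel nested simulation for efficient risk estimation. *SIAM/ASA Journal on Uncertainty Quantification*, 7, 497–525.

Hahn, J., Hirano, K., and Karlan, D. (2011). Adaptive experimental design using the propensity score. *Journal of Business & Economic Statistics*, 29, 96–108.

Haldane, J. B. S. (1945). On a method of estimating frequencies. *Biometrika*, 33, 222–225.

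Kato, M., Oga, A., Komatsubara, W., and Inokuchi, R. (2024). Active adaptive experimental design for treatment effect estimation with covariate choice. *International Conference on Machine Learning*, PMLR 235, 23291–23323.

Kawato, K. (2026). Adaptive experiments with observational data: Efficient experimental design and asymptotic time-uniform inference for long-term treatment effects. arXiv:2611.30595.

Lee, J. C. H., and Valiant, P. (2021). Uncertainty about uncertainty: Optimal adaptive algorithms for estimating mixtures of unknown coins. *ACM–SIAM Symposium on Discrete Algorithms*.

Li, J., and Simchi-Levi, D. (2026). Semiparametric efficiency in sequential experiments: Characterization and design via average propensity. arXiv:2606.31190.

Neu, G., and Bartók, G. (2016). Importance weighting without importance weights: An efficient algorithm for combinatorial semi-bandits. *Journal of Machine Learning Research*, 17.

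Perchet, V., Rigollet, P., Chassang, S., and Snowberg, E. (2016). Batched bandit problems. *Annals of Statistics*, 44, 660–681.

Rhee, C.-H., and Glynn, P. W. (2015). Unbiased estimation with square root convergence for SDE models. *Operations Research*, 63, 1026–1043.

Robins, J. M., and Ritov, Y. (1997). Toward a curse of dimensionality appropriate (CODA) asymptotic theory for semi-parametric models. *Statistics in Medicine*, 16, 285–319.

Robins, J., Tchetgen Tchetgen, E., Li, L., and van der Vaart, A. (2009). Semiparametric minimax rates. *Electronic Journal of Statistics*, 3, 1305–1321.

Vovk, V. (2001). Competitive on-line statistics. *International Statistical Review*, 69, 213–248.

Wang, H., and Ramdas, A. (2023). Catoni-style confidence sequences for heavy-tailed mean estimation. *Stochastic Processes and their Applications*, 163, 168–202.

Wu, Y., and Yang, P. (2016). Minimax rates of entropy estimation on large alphabets via best polynomial approximation. *IEEE Transactions on Information Theory*, 62, 3702–3720.
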